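\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bbA}{{\bf A}}
\newcommand{\bbB}{{\bf B}}
\newcommand{\bbI}{{\bf I}}
\newcommand{\bbX}{{\bf X}}
\newcommand{\bbY}{{\bf Y}}
\newcommand{\bbt}{{\bf t}}
\newcommand{\one}{{\bf 1}}
\newcommand{\mL}{{\mathscr L}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toD}{\stackrel{D}{\to}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A combinatorial proof of the CLT for the modified LRT for the
equality of two high-dimensional covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

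\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the central limit theorem (CLT) of Zhang, Hu
and Bai for the modified likelihood ratio test (LRT) of the equality of two
covariance matrices. As in their theorem, only four moments are assumed, the
population means are unknown, and the dimension may exceed one or both sample
sizes. The statistic is a linear combination of the logarithms of three sums of
squared minors. Each sum has an exact orthogonal expansion over families of
disjoint cycles in a bipartite graph. The terms of the expansion decay
geometrically, and a vertex count identifies their limits. The centering then
comes from Stirling's formula. No Stieltjes transform, contour integral,
eigenvalue bound or limit theorem of random matrix theory is used.
\end{abstract}

\section{Introduction}

Whether two populations share a covariance matrix is one of the oldest testing
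problems of multivariate analysis, see \citet{Wilks}. Given independent samples
of sizes $N_1$ and $N_2$ from two $p$-dimensional populations with covariance
matrices $\Sigma_1$ and $\Sigma_2$, the hypotheses are
\[
H_0:\ \Sigma_1=\Sigma_2\qquad\mbox{vs.}\qquad H_1:\ \Sigma_1\ne\Sigma_2 .
\]
Put $n_l=N_l-1$ and $n=n_1+n_2$. The classical log-LRT is undefined once
$p>\min\{n_1,n_2\}$. \citet{ZHB} extended it to $p<n$ and proved that the
extension is asymptotically normal under $H_0$. Our purpose is to prove their
theorem by elementary means.

Three methods have been used for the null distribution of the LRT in high
dimensions: (i) exact distribution theory, see \citet{JY}; (ii) the QR
decomposition combined with a martingale CLT, see \citet{Dor}; (iii) CLTs for
linear spectral statistics, see \citet{BJYZ} and \citet{ZHB}. The first method
needs normal populations. The second has been carried out for
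$p<\min\{n_1,n_2\}$, known means and moments of order higher than four. To our
knowledge, only the third has reached the whole range $p<n$ with four moments,
and it is long. \citet{ZHB} evaluate contour integrals supplied by the CLT for
Beta matrices of \citet{BHPZ}, and they handle the sample means by the
substitution principle of \citet{ZBY}. The CLT for Beta matrices in turn builds
on \citet{BS} and \citet{Zheng}, on bounds for extreme eigenvalues, and on the
exact separation theorem.

We now describe the model. Let $\bbX_l=(x^{(l)}_{ij})_{p\times N_l}$, $l=1,2$,
be independent real matrices, each with i.i.d.\ entries from a fixed
distribution. The two distributions may differ. The $l$th sample consists of
the columns of $\Sigma_l^{1/2}\bbX_l+\bm\mu_l\one'$, where $\one$ is a vector
of ones. Denote
\[
\bbA_l=\bbX_l(\bbI_{N_l}-N_l^{-1}\one\one')\bbX_l',\qquad
\bbB_n=\bbA_1(\bbA_1+\bbA_2)^{-1}.
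\]
Under $H_0$ the two samples have the same nonsingular factor $\Sigma^{1/2}$, so
the eigenvalues $\lambda_1,\dots,\lambda_p\in[0,1]$ of $\bbB_n$ can be computed
from the data. With $c_l=n_l/n$, the modified LRT statistic and its lite
version are
\[
\mL=\sum_{\lambda_i\in(0,1)}[c_1\log\lambda_i+c_2\log(1-\lambda_i)],
\qquad
\tilde\mL=\sum_{\lambda_i\in(0,1)}\log\lambda_i .
\]
They may be given any value when $\bbA_1+\bbA_2$ is singular, an event whose
probability will be shown to tend to zero.

Our starting point is that these statistics depend on only three numbers: the
two extreme coefficients of the polynomial $\det(s_1\bbA_1+s_2\bbA_2)$ and the
sum of all its coefficients. Each is of degree at most two in every entry, so
four moments are enough to study it in $L^2$. We show that the three numbers
are jointly asymptotically log-normal, and take logarithms only at the end.

The idea of deriving a log-normal limit from an orthogonal expansion over
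subgraphs goes back to \citet{ALR} and \citet{Janson94}, and signed cycles in a
bipartite graph were used for spiked models by \citet{BM}. The work closest to
ours in method is \citet{BCG}, on the characteristic polynomial of a square
matrix with i.i.d.\ entries. We follow its scheme of an $L^2$ bound, truncation
at a fixed level and a moment count for short cycles. Second moments of Gram
determinants were computed by \citet{Dembo} and \citet{Beck}, and the count of
permutations by cycles used below is familiar from such computations.
\citet{JM} recently obtained log-normal limits for the coefficients of the
characteristic polynomial of one sample covariance matrix, arguing in the
opposite direction, from eigenvalues to coefficients. Our contribution is the
expansion in Lemma~\ref{lem1}, which treats the sample means and all ranges of
$p$ in one formula, together with the bound in Lemma~\ref{lem2}.

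Section 2 states the results, Section 3 works out an example and Section 4
concludes. The proofs are in the appendix.

\section{Main results}

We first fix the notation. Let $\toD$ denote convergence in distribution, let
$\delta_l$ be the indicator of $y_l>1$, and put
\begin{gather*}
y_l=\frac p{n_l},\qquad y=\frac pn=\frac{y_1y_2}{y_1+y_2},\qquad
h=\sqrt{y_1+y_2-y_1y_2},\\
f_1=\delta_1c_1\Big[\frac{2h^2}{y_1y_2}\log h-\frac{1+y_2}{y_2}\log y_1
-\frac{1-y_1}{y_1}\log y_2\Big],\\
u_1=\delta_1c_1\log\frac{y_1}{h},\qquad
v_1=\delta_1\log\frac{y_1^{2c_1}}{h^{2c_1(c_1+2c_2)}},\\
\begin{split}
\Psi_1={}&c_2y_1^2[y_2^4(1-\delta_2)+h^2(2y_2^2-h^2)\delta_2]\\
&-c_1y_2^2[y_1^3(y_1+2y_2)(1-\delta_1)+h^2(y_1+y_2+y_1y_2)\delta_1].
\end{split}
\end{gather*}
Define $f_2,u_2,v_2,\Psi_2$ by interchanging the subscripts $1$ and $2$
throughout. Note that $c_1y_1=c_2y_2=y$. The following assumptions are in force
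in the rest of the paper.
\begin{itemize}
\item (Moments Assumption) For $l=1,2$, the variable $x_{11}^{(l)}$ has mean
$0$, variance $1$ and finite fourth moment $\Delta_l+3$.
\item (Dimensions Assumption) As $p\to\infty$, each of $y_1$ and $y_2$ tends to
a limit in $(0,1)\cup(1,\infty)$, and $\lim y<1$.
\end{itemize}
The following is Theorem 2.1 of \citet{ZHB}.

\begin{theorem}\label{th1}
Under $H_0$ and the two assumptions above,
\[
T:=\frac{\mL-p\ell_n-\mu_n}{\nu_n}\toD N(0,1),
\]
where
\begin{align*}
\ell_n={}&\log\frac{y_1^{c_2}\,y_2^{c_1}\,h^{\frac{2h^2}{y_1y_2}}}
{(y_1+y_2)^{\frac{y_1+y_2}{y_1y_2}}\,|1-y_1|^{\frac{c_1|1-y_1|}{y_1}}\,
|1-y_2|^{\frac{c_2|1-y_2|}{y_2}}}-f_1-f_2,\\
\mu_n={}&\log\frac{(y_1+y_2)^{\frac12}|1-y_1|^{\frac{c_1}2}
|1-y_2|^{\frac{c_2}2}}{h}-u_1-u_2\\
&+\frac{\Delta_1\Psi_1}{2y_1y_2^2(y_1+y_2)^2}
+\frac{\Delta_2\Psi_2}{2y_2y_1^2(y_1+y_2)^2},\\
\nu_n^2={}&\log\frac{h^4}{|1-y_1|^{2c_1^2}|1-y_2|^{2c_2^2}(y_1+y_2)^2}
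+2\big[v_1+v_2+\delta_1\delta_2\log h^{4c_1c_2}\big]\\
&+\frac{y_1\Delta_1+y_2\Delta_2}{y_1^2y_2^2(y_1+y_2)^2}
\big[(y_1-1)y_2^2\delta_1-(y_2-1)y_1^2\delta_2\big]^2 .
\end{align*}
\end{theorem}

We deduce it from a joint limit theorem. Let $r_l=\min\{p,n_l\}$ and
\[
K_0=\{0,1,\dots,p\},\qquad K_1=\{r_1\},\qquad K_2=\{p-r_2\}.
\]
For $a=0,1,2$, let $D_a$ be the sum over $k\in K_a$ of the coefficients of
$s_1^ks_2^{p-k}$ in $\det(s_1\bbA_1+s_2\bbA_2)$. In particular
$D_0=\det(\bbA_1+\bbA_2)$, and $D_l=\det\bbA_l$ if $p<n_l$.

All the constants come from a sampling scheme. Take disjoint sets $J_1,J_2$ of
sizes $n_1,n_2$. Let $\cF_a$ be the family of $p$-subsets $F$ of $J_1\cup J_2$
with $|F\cap J_1|\in K_a$, and let $F_a$ be uniformly distributed on $\cF_a$. A
given element of $J_l$ belongs to $F_a$ with probability $\rho_{al}$, where
\[
\rho_{0l}=y,\qquad \rho_{ll}=\min\{y_l,1\},\qquad
\rho_{12}=\delta_1\frac{y_2(y_1-1)}{y_1},\qquad
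\rho_{21}=\delta_2\frac{y_1(y_2-1)}{y_2}.
\]
For $a,b\in\{0,1,2\}$, put
\[
q_{ab}=\sum_{l=1}^2\frac{\rho_{al}\rho_{bl}}{y_l},\qquad
d_{ab}=\sum_{l=1}^2\Delta_l\frac{\rho_{al}\rho_{bl}}{y_l},\qquad
\Gamma_{ab}=-2\log(1-q_{ab})+d_{ab}.
\]
Since $\sum_l\rho_{al}/y_l=1$, we have $q_{0a}=y$ and
$1-q_{aa}=\sum_l\rho_{al}(1-\rho_{al})/y_l$. Also $q_{12}$ equals $0$,
$\rho_{12}$, $\rho_{21}$ or $2-1/y_1-1/y_2$ according as $(\delta_1,\delta_2)$
is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$. As $1-\rho_{12}=h^2/y_1$ for $y_1>1$,
and symmetrically for $\rho_{21}$, this gives
\begin{equation}\label{q}
\begin{gathered}
1-q_{0a}=\frac{h^2}{y_1+y_2},\qquad
1-q_{ll}=|1-y_l|\Big(\frac{h^2}{y_l^2}\Big)^{\delta_l}\quad(l=1,2),\\
1-q_{12}=\Big(\frac{h^2}{y_1}\Big)^{\delta_1}
\Big(\frac{h^2}{y_2}\Big)^{\delta_2}h^{-2\delta_1\delta_2}.
\end{gathered}
\end{equation}
In particular, every $q_{ab}$ has a limit in $[0,1)$.

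\begin{theorem}\label{th2}
We have $\E D_a=p!\,|\cF_a|$, and the variables $Z_a=D_a/\E D_a$ satisfy
\[
(Z_a)_{a=0,1,2}\toD\big(\exp(G_a-\tfrac12\E G_a^2)\big)_{a=0,1,2},
\]
where $(G_0,G_1,G_2)$ is a centered Gaussian vector with
$\E G_aG_b=\lim\Gamma_{ab}$.
\end{theorem}

Let $\phi(t)=-t\log t-(1-t)\log(1-t)$, with $\phi(0)=\phi(1)=0$, and denote
\[
e_a=\sum_{l=1}^2\frac{\phi(\rho_{al})}{y_l},\qquad
\zeta_a=\frac12\log(1-q_{aa})-\frac12d_{aa},\qquad c_0=-1 .
\]

\begin{corollary}\label{cor}
Under $H_0$, jointly,
\begin{gather*}
\mL-\sum_{a=0}^2c_a(pe_a+\zeta_a)\toD\sum_{a=0}^2(\lim c_a)G_a,\\
\tilde\mL-p(e_1-e_0)-(\zeta_1-\zeta_0)\toD G_1-G_0 .
\end{gather*}
\end{corollary}

\begin{remark}
Theorem~\ref{th1} follows from Corollary~\ref{cor} once we check that
\begin{equation}\label{short}
\ell_n=\sum_ac_ae_a,\qquad \mu_n=\sum_ac_a\zeta_a,\qquad
\nu_n^2=\sum_{a,b}c_ac_b\Gamma_{ab},
\end{equation}
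and that $\lim\nu_n^2>0$. These identities are exact, and they are obtained by
substitution.
\end{remark}

\section{An example}

Let $n_1=n_2$ and $y_1=y_2=t\in(1,2)$, so that both sample covariance matrices
are singular. Then $F_1$ consists of all of $J_1$ and a fraction $t-1$ of
$J_2$, and symmetrically for $F_2$. Hence
\[
q_{0a}=\frac t2,\qquad q_{11}=q_{22}=\frac{1+(t-1)^2}{t},\qquad
q_{12}=\frac{2(t-1)}t .
\]
From \eqref{short} we read off $\ell_n=[\phi(t-1)-2\phi(t/2)]/t$ and
\[
\mu_n=\frac12\log\frac{2(t-1)}t-(\Delta_1+\Delta_2)\frac{(2-t)^2}{8t},
\qquad \nu_n^2=\log\frac{t^2}{4(t-1)} .
\]
The variance diverges as $t\downarrow1$. In the sampling scheme, this is the
point at which $F_1$ ceases to be random and $q_{11}$ reaches $1$.

\section{Conclusion and discussion}

The null distribution of the modified LRT follows from one identity, one $L^2$
estimate and one moment count. Besides the Cauchy--Binet and Stirling formulas,
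the tools are Maclaurin's inequality, Wick's formula and basic facts on weak
convergence. That the matrices have maximal rank with probability tending to
one is a consequence of the proof. The constants also acquire a meaning:
$\ell_n$ is a difference of entropies, $pq_{ab}$ is the expected overlap of
independent samples from $\cF_a$ and $\cF_b$, and the fourth moments enter only
through the shortest cycles. The argument uses the determinantal form of the
statistic, and it does not replace the CLT of \citet{BHPZ} for general test
functions. We have not considered the power of the test or the estimation of
$\Delta_1$ and $\Delta_2$.

\appendix
\section{Appendix}

We prove Theorem~\ref{th2} first, and then Corollary~\ref{cor} and
Theorem~\ref{th1}. Throughout, $p$ is large and $(p)_m=p(p-1)\cdots(p-m+1)$.

\subsection{Proof of Theorem \ref{th2}}

Each $F_a$ is the union of a fixed set, possibly empty, and a simple random
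sample of $R$ out of $M$ other elements. Here $(M,R)=(n,p)$ for $a=0$. For
$a=1$ it is $(n_1,p)$ if $y_1<1$ and $(n_2,p-n_1)$ if $y_1>1$, and the case
$a=2$ is symmetric. In every case $\lim R/M\in(0,1)$. For a set $U$ with $m_l$
elements in $J_l$, $l=1,2$, put $\theta_a(m_1,m_2)=\PP(U\subset F_a)$, and put
$\theta_a=0$ if some $m_l>n_l$. Comparing $(R)_k/(M)_k$ with $(R/M)^k$ gives,
with $0^0=1$,
\begin{equation}\label{theta}
\theta_a(m_1,m_2)\le\rho_{a1}^{m_1}\rho_{a2}^{m_2},
\quad\mbox{with equality up to $o(1)$ for fixed $m_1,m_2$.}
\end{equation}

To account for the sample means, we add two constant rows to the $p$ random
rows of the data:
\[
\bbY=(x_{ij})=\begin{pmatrix}\bbX_1&\bbX_2\\ \one'&0\\ 0&\one'\end{pmatrix}.
\]
Let $I_l$ be the set of columns of $\bbY$ that come from $\bbX_l$, and write
$\rho_a(j)=\rho_{al}$ for $j$ in $I_l$ or $J_l$. With
$\Lambda=\mathrm{diag}(s_1\bbI_{N_1},s_2\bbI_{N_2})$, the Schur complement of
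the last two rows and columns gives
$\det(\bbY\Lambda\bbY')=s_1s_2N_1N_2\det(s_1\bbA_1+s_2\bbA_2)$. By the
Cauchy--Binet formula,
\begin{equation}\label{CB}
N_1N_2D_a=\sum_{S:\ |S|=p+2,\ |S\cap I_1|-1\in K_a}(\det\bbY_S)^2,
\end{equation}
where $\bbY_S$ consists of the columns in $S$.

Form a bipartite graph on the rows and columns of $\bbY$ by joining each random
row to every column, and the $l$th constant row to the columns in $I_l$. A
\emph{cycle of size $k\ge2$} is an unoriented simple cycle $C$ through $k$ rows
and $k$ columns. A \emph{cycle of size $1$} is an edge $ij$ at a random row,
taken twice. In the two cases we set, respectively,
\[
x_C=2(-1)^{k-1}\prod_{ij\in C}x_{ij}\qquad\mbox{and}\qquad x_C=x_{ij}^2-1 .
\]
A \emph{configuration} $H$ is a possibly empty set of vertex-disjoint cycles,
and $x_H=\prod_{C\in H}x_C$. Let $\eps_l\in\{0,1\}$ indicate whether $H$
contains the $l$th constant row, and let $m_l+\eps_l$ be the number of columns
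of $H$ in $I_l$. Then $H$ contains $m=m_1+m_2$ random rows.

We shall use the following fact. If $z_1,z_2,\dots$ are independent, with mean
$0$, variance $1$ and finite fourth moments, then
\begin{equation}\label{orth}
\mbox{the variables }1,\quad z_j^2-1,\quad z_jz_k\ (j<k)\quad
\mbox{are pairwise orthogonal.}
\end{equation}
Indeed, for any two of them, some index occurs in only one. Third moments
therefore play no role.

\begin{lemma}\label{lem1}
The variables $x_H$ are pairwise orthogonal, $\E D_a=p!\,|\cF_a|$, and
\begin{equation}\label{exp}
Z_a=\sum_Hw_a(H)\,x_H,\qquad
w_a(H)=\frac{\theta_a(m_1,m_2)}{(p)_m}
\prod_{l=1}^2\frac{(N_l-m_l)^{1-\eps_l}}{N_l}.
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, $x_H$ is a product over the random rows of factors of the
form \eqref{orth}. The rows are independent, so $\E x_Hx_{H'}=0$ unless $H$ and
$H'$ have the same edges at every random row. These edges determine the
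configuration. In fact, a column in $I_l$ is joined to the $l$th constant row
exactly when it receives one edge, counted with multiplicity, from the random
rows. This proves the orthogonality.

Next, expand
\[
(\det\bbY_S)^2=\sum_{\sigma,\tau}\mathrm{sgn}(\sigma^{-1}\tau)
\prod_ix_{i\sigma(i)}x_{i\tau(i)},
\]
where $\sigma$ and $\tau$ run over the matchings, in our graph, of all the rows
onto $S$. The union of $\sigma$ and $\tau$ splits into common edges and cycles
of size at least $2$. A cycle of size $k\ge2$ can be divided between $\sigma$
and $\tau$ in two ways, and it contributes the sign $(-1)^{k-1}$. On each
common edge write $x_{ij}^2=(x_{ij}^2-1)+1$, where the first summand vanishes
at a constant row. Multiplying out and using \eqref{CB}, we obtain $N_1N_2D_a$
as a linear combination of the $x_H$. The coefficient of $x_H$ is the number of
ways to match the rows outside $H$ to distinct columns outside $H$, so that
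these columns and those of $H$ form a set $S$ allowed in \eqref{CB}.

To count them, first match the constant rows outside $H$, in
$\prod_l(N_l-m_l)^{1-\eps_l}$ ways. Now $m_l+1$ columns of $I_l$ are taken and
$n_l-m_l$ are free. Next choose $p-m$ free columns so that $m_1$ plus the
number chosen from $I_1$ lies in $K_a$. This amounts to extending a set with
$m_l$ elements in $J_l$ to a member of $\cF_a$, so there are
$|\cF_a|\theta_a(m_1,m_2)$ choices. Finally, match the remaining random rows to
these columns, in $(p-m)!$ ways. Since $\E x_H=0$ for nonempty $H$, the empty
configuration gives $\E D_a=p!\,|\cF_a|$, and \eqref{exp} follows.
\end{proof}

Let $Z_{a,m,\eps}$ be the part of \eqref{exp} with given $m$ and
$\eps=(\eps_1,\eps_2)$. Fix an integer
$\kappa\ge2+\max\{0,\Delta_1,\Delta_2\}$.

\begin{lemma}\label{lem2}
For $0\le m\le p$, we have
$\E Z_{a,m,\eps}^2\le(m+3)^{\kappa+3}\,q_{aa}^m\,N_1^{-\eps_1}N_2^{-\eps_2}$.
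\end{lemma}

\begin{proof}
Fix $s=m+\eps_1+\eps_2$ rows and $s$ columns, and consider the configurations
with exactly these vertices. If $H$ has $\alpha$ cycles of size $1$ and $\beta$
longer ones, then
$\E x_H^2\le\kappa^\alpha4^\beta\le2^\beta\kappa^{\alpha+\beta}$. Such an $H$
is the union of $2^\beta$ ordered pairs $(\sigma,\tau)$ of matchings, and for
each pair the permutation $\sigma^{-1}\tau$ has $\alpha+\beta$ cycles. Thus the
sum of $\E x_H^2$ over these configurations is at most
\[
s!\sum_{\pi\in\mathfrak S_s}\kappa^{\#\mathrm{cycles}(\pi)}
=s!\,\kappa(\kappa+1)\cdots(\kappa+s-1)
\le s!^2(s+1)^{\kappa-1}\le m!^2(m+3)^{\kappa+3}.
\]
For given $m_1,m_2$ and $\eps$ there are
$\binom pm\prod_l\binom{N_l}{m_l+\eps_l}$ choices of the vertices, and
\[
\binom{N_l}{m_l+\eps_l}\Big(\frac{(N_l-m_l)^{1-\eps_l}}{N_l}\Big)^2
\le\binom{n_l}{m_l}N_l^{-\eps_l}.
\]
Hence, by Lemma~\ref{lem1},
\[
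\E Z_{a,m,\eps}^2\le\frac{(m+3)^{\kappa+3}}{N_1^{\eps_1}N_2^{\eps_2}}
\binom pm^{-1}\sum_{m_1+m_2=m}\binom{n_1}{m_1}\binom{n_2}{m_2}
\theta_a(m_1,m_2)^2 .
\]
The last sum equals $\sum_{|U|=m}\PP(U\subset F_a)^2$, and by \eqref{theta} it
is at most
\[
\E\sum_{U\subset F_a,\ |U|=m}\ \prod_{j\in U}\rho_a(j)
\le\binom pm\E\Big(\frac1p\sum_{j\in F_a}\rho_a(j)\Big)^m
=\binom pmq_{aa}^m .
\]
The inequality here is Maclaurin's \citep[Theorem 52]{HLP}: the average of the
products of $m$ out of $p$ nonnegative numbers is at most the $m$th power of
their mean. The equality holds because $\sum_{j\in F_a}\rho_a(j)$ always equals
$pq_{aa}$. For $a=0$ every term is $y$, and for $a=1,2$ we have
$|F_a\cap J_l|=n_l\rho_{al}$.
\end{proof}

By Lemma~\ref{lem2}, only configurations of bounded size that avoid the
constant rows will matter. From now on, all cycles avoid the constant rows. For
a cycle $C$ of size $k$, put $\xi_a(C)=p^{-k}x_C\prod_j\rho_a(j)$, where the
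product is over the columns of $C$. Define
\[
W_a(k_1,\dots,k_r)=\sum\xi_a(C_1)\cdots\xi_a(C_r),
\]
where the sum is over ordered tuples of vertex-disjoint cycles of sizes
$k_1,\dots,k_r$. A cycle of size $1$ with its column in $I_l$ has
$\E x_C^2=2+\Delta_l$. A cycle of size $k\ge2$ has $\E x_C^2=4$, and it is
traced by $2k$ sequences $(i_1,j_1,\dots,i_k,j_k)$ of distinct rows and
distinct columns. Since $p^{-1}\sum_j\rho_a(j)\rho_b(j)=q_{ab}+o(1)$, we get,
for fixed $k$,
\begin{equation}\label{cov}
\sum_{C\ \mathrm{of\ size}\ k}\E\,\xi_a(C)\xi_b(C)\to\gamma_{ab}(k):=
\begin{cases}\lim(2q_{ab}+d_{ab}),&k=1,\\[2pt]
\lim 2q_{ab}^k/k,&k\ge2.\end{cases}
\end{equation}
Each matrix $\gamma(k)$ is nonnegative definite, being a limit of such
matrices, and $\sum_k\gamma_{ab}(k)=\lim\Gamma_{ab}$. Let
$(g_{0k},g_{1k},g_{2k})$, $k\ge1$, be independent centered Gaussian vectors
with covariance matrices $\gamma(k)$. We may then take $G_a=\sum_kg_{ak}$.

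Recall that the Wick product $\wick{g_1\cdots g_r}$ of centered jointly
Gaussian variables is the coefficient of $t_1\cdots t_r$ in
$\exp(g-\frac12\E g^2)$, where $g=\sum_it_ig_i$. It is a polynomial in
$g_1,\dots,g_r$, and it depends on them multilinearly and continuously in
$L^2$. We need two textbook facts \citep[Chapter 3]{Janson97}.
\begin{itemize}
\item[(W1)] The expectation of a product of Wick products is a sum over the
pairings of all the Gaussian factors in which no pair lies within one Wick
product. Each pairing contributes the product of the covariances of its pairs.
\item[(W2)] $\exp(g-\frac12\E g^2)=\sum_{r\ge0}\wick{g^r}/r!$ in $L^2$.
\end{itemize}
We also use the standard approximation theorem for random vectors
\citep[Theorem 3.2]{Bil}: if $V_{p,L}\toD V^{(L)}$ as $p\to\infty$ for each
$L$, if $V^{(L)}\toD V$ as $L\to\infty$, and if
$\lim_L\limsup_p\E\|V_p-V_{p,L}\|^2=0$, then $V_p\toD V$.

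\begin{lemma}\label{lem3}
Jointly for any finite collection of indices,
$W_a(k_1,\dots,k_r)\toD\wick{g_{ak_1}\cdots g_{ak_r}}$.
\end{lemma}

\begin{proof}
Suppose first that the entries are bounded. We show that all mixed moments of
the $W$'s converge to those of the Wick products. Expand the expectation of a
product of $W$'s, and let $s$ be the sum of all the cycle sizes involved. A
term involves one configuration from each factor and is $O(p^{-s})$. Together
these configurations have $2s$ vertices, counted with multiplicity. Note that
$x_H$ factorizes over the columns as well as over the rows, so \eqref{orth}
applies at every vertex.

If some vertex lies in only one of the configurations, integrating over that
row or column shows that the term vanishes. Among the other terms, those in
which some vertex lies in three or more configurations have at most $s-1$
distinct vertices, so their total is $O(1/p)$. In the remaining terms every
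vertex lies in exactly two configurations. By \eqref{orth}, the term vanishes
unless the two have the same edges at that vertex. Its neighbors then lie in
the same two configurations, and going around we see that the two cycles
through the vertex coincide.

Thus the cycles coincide in pairs, the members of a pair come from different
factors, and different pairs are vertex-disjoint. For a fixed pairing, the
expectation factorizes over the pairs. Dropping the disjointness condition from
the sum of these products adds $O(p^{s-1})$ terms, each $O(p^{-s})$. So, by
\eqref{cov}, the pairing contributes the product of the corresponding
covariances $\gamma_{ab}(k)$ in the limit. By (W1), the moments converge as
claimed.

In particular, the $W_a(k)$ converge jointly in distribution to the Gaussian
variables $g_{ak}$. Write
$\wick{g_{ak_1}\cdots g_{ak_r}}=Q(g_{ak_1},\dots,g_{ak_r})$ with a polynomial
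$Q$. The convergence of mixed moments gives
\[
\E\big[W_a(k_1,\dots,k_r)-Q(W_a(k_1),\dots,W_a(k_r))\big]^2\to0,
\]
which proves the lemma for bounded entries.

In general, truncate each entry at a fixed level $L$ and standardize it. Mark
the resulting quantities with a hat. As $L\to\infty$, we have
$\hat x_{ij}\to x_{ij}$ in $L^4$. Hence $\E(x_H-\hat x_H)^2\to0$ uniformly over
the configurations with $m=k_1+\dots+k_r$ rows. The differences $x_H-\hat x_H$
are pairwise orthogonal, because \eqref{orth} remains true when one of the two
variables is formed from the hatted entries. Now $W_a-\hat W_a$ is a linear
combination of $O(p^{2m})$ such differences with coefficients $O(p^{-m})$.
Therefore $\E(W_a-\hat W_a)^2\to0$ as $L\to\infty$, uniformly in $p$. The
limiting distribution is continuous in $(\Delta_1,\Delta_2)$, so the
approximation theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
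Choose $q<1$ with $q_{aa}\le q$ for all $a$ and all large $p$. By
Lemmas~\ref{lem1} and~\ref{lem2},
\begin{equation}\label{tail}
\E\Big(Z_a-\sum_{m\le L}Z_{a,m,(0,0)}\Big)^2
\le\sum_{m>L}(m+3)^{\kappa+3}q^m+O(1/p).
\end{equation}
For fixed $m$ and $\eps=(0,0)$ there are $O(p^{2m})$ configurations, each with
$\E x_H^2=O(1)$. By \eqref{theta}, they satisfy
$w_a(H)=p^{-m}(\rho_{a1}^{m_1}\rho_{a2}^{m_2}+o(1))$ uniformly. By
orthogonality, dropping this $o(1)$ changes $Z_{a,m,(0,0)}$ by $o(1)$ in $L^2$.
Lemma~\ref{lem3} then gives, jointly in $a$,
\begin{align*}
\sum_{m\le L}Z_{a,m,(0,0)}
&=\sum_{r\ge0}\frac1{r!}\sum_{k_1+\dots+k_r\le L}W_a(k_1,\dots,k_r)+o_P(1)\\
&\toD\sum_{r\ge0}\frac1{r!}\sum_{k_1+\dots+k_r\le L}
\wick{g_{ak_1}\cdots g_{ak_r}},
\end{align*}
where the terms with $r=0$ equal $1$. By (W2) and multilinearity, the last sum
without the restriction on $k_1+\dots+k_r$ equals $\exp(G_a-\frac12\E G_a^2)$.
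By (W1), terms belonging to different multisets $\{k_1,\dots,k_r\}$ are
orthogonal. So the restricted sums converge to this limit in $L^2$ as
$L\to\infty$. In view of \eqref{tail}, the approximation theorem applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

The limits in Theorem~\ref{th2} are positive, so $D_0,D_1,D_2$ are all positive
with probability tending to one. On this event,
\[
\det(s_1\bbA_1+s_2\bbA_2)=D_0\prod_{i=1}^p\big(s_1\lambda_i+s_2(1-\lambda_i)\big).
\]
Since $\bbA_1$ has rank at most $r_1$, at most $r_1$ of the $\lambda_i$ are
nonzero. As $D_1>0$, exactly $r_1$ are nonzero, and $D_1/D_0$ is their product.
In the same way, $D_2/D_0$ is the product of the nonzero numbers $1-\lambda_i$.
Factors equal to $1$ do not affect these products, so
\[
\mL=\sum_{a=0}^2c_a\log D_a,\qquad \tilde\mL=\log D_1-\log D_0 .
\]
By Stirling's formula,
\begin{align*}
\log|\cF_a|=\log\binom MR
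&=M\phi(R/M)-\tfrac12\log\big(2\pi R(1-R/M)\big)+o(1)\\
&=pe_a-\tfrac12\log\big(2\pi p(1-q_{aa})\big)+o(1).
\end{align*}
Consequently
\[
\log D_a-pe_a-\zeta_a-\log\frac{p!}{\sqrt{2\pi p}}
=\log Z_a+\tfrac12\Gamma_{aa}+o(1)\toD G_a,
\]
jointly in $a$. The term $\log(p!/\sqrt{2\pi p})$ cancels from both statistics,
because their coefficients sum to zero. \qed

\subsection{Proof of Theorem \ref{th1}}

It remains to verify \eqref{short} and to show that $\lim\nu_n^2>0$.

\begin{proof}[Proof of the limit part $\ell_n$]
From $y=y_1y_2/(y_1+y_2)$ and $1-y=h^2/(y_1+y_2)$ we get
\[
e_0=\frac{\phi(y)}y=-\log(y_1y_2)+\frac{y_1+y_2}{y_1y_2}\log(y_1+y_2)
-\frac{2h^2}{y_1y_2}\log h .
\]
If $y_1<1$, then $e_1=\phi(y_1)/y_1$. If $y_1>1$, then
\[
e_1=\frac{\phi(\rho_{12})}{y_2}
=-\frac{y_1-1}{y_1}\log\frac{y_2(y_1-1)}{y_1}
-\frac{h^2}{y_1y_2}\log\frac{h^2}{y_1},
\]
in which the total coefficient of $\log y_1$ is $1/y_2$. In both cases,
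\[
c_1e_1=-c_1\log y_1-\frac{c_1|1-y_1|}{y_1}\log|1-y_1|-f_1 .
\]
Adding the symmetric formula for $c_2e_2$ and subtracting $e_0$ gives $\ell_n$.
\end{proof}

\begin{proof}[Proof of the mean part $\mu_n$]
By \eqref{q}, $\frac12\sum_ac_a\log(1-q_{aa})$ is the first line of $\mu_n$.
The coefficient of $\Delta_1$ in $-\frac12\sum_ac_ad_{aa}$ is
$[c_2(y^2-\rho_{21}^2)-c_1(\rho_{11}^2-y^2)]/(2y_1)$. Using
$(y_2-1)(y_1+y_2)=y_2^2-h^2$, we find
\begin{align*}
y_2^2(y_1+y_2)^2(y^2-\rho_{21}^2)
&=y_1^2[y_2^4(1-\delta_2)+h^2(2y_2^2-h^2)\delta_2],\\
(y_1+y_2)^2(\rho_{11}^2-y^2)
&=y_1^3(y_1+2y_2)(1-\delta_1)+h^2(y_1+y_2+y_1y_2)\delta_1 .
\end{align*}
So this coefficient is $\Psi_1/[2y_1y_2^2(y_1+y_2)^2]$. The coefficient of
$\Delta_2$ follows by symmetry.
\end{proof}

\begin{proof}[Proof of the variance part $\nu_n^2$]
Since $q_{0a}=y$ and $c_1+c_2=1$, the logarithmic terms of
$\sum_{a,b}c_ac_b\Gamma_{ab}$ add up to
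\[
2\log(1-y)-2c_1^2\log(1-q_{11})-2c_2^2\log(1-q_{22})-4c_1c_2\log(1-q_{12}).
\]
By \eqref{q} this is the first line of $\nu_n^2$, because
$\delta_l[2c_l^2\log(y_l^2/h^2)+4c_1c_2\log(y_l/h^2)]=2v_l$. The other terms
add up to $\sum_l\Delta_l(\sum_ac_a\rho_{al})^2/y_l$. With
$\eta=(y_1-1)y_2^2\delta_1-(y_2-1)y_1^2\delta_2$, the relations $c_ly_l=y$ give
\[
\sum_ac_a\rho_{a1}=-\frac{\eta}{y_2(y_1+y_2)},\qquad
\sum_ac_a\rho_{a2}=\frac{\eta}{y_1(y_1+y_2)},
\]
and we obtain the second line of $\nu_n^2$.

Finally, replace all the parameters by their limits, and put
$\bbt_a=(\rho_{a1}/\sqrt{y_1},\rho_{a2}/\sqrt{y_2})'$, so that
$q_{ab}=\bbt_a'\bbt_b$. As every $\gamma(k)$ is nonnegative definite,
\[
\lim\nu_n^2\ge\sum_{a,b}c_ac_b\gamma_{ab}(2)
=\mathrm{tr}\big[(c_1\bbt_1\bbt_1'+c_2\bbt_2\bbt_2'-\bbt_0\bbt_0')^2\big].
\]
The vectors $\bbt_1$ and $\bbt_2$ are linearly independent, since
$\rho_{11}>y>\rho_{12}$ and $\rho_{21}<y<\rho_{22}$. Hence
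$c_1\bbt_1\bbt_1'+c_2\bbt_2\bbt_2'$ has rank two and differs from
$\bbt_0\bbt_0'$. Thus $\lim\nu_n^2>0$, and Theorem~\ref{th1} follows from
Corollary~\ref{cor} and Slutsky's theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aizenman et~al.(1987)]{ALR}
Aizenman, M., Lebowitz, J.~L. and Ruelle, D. (1987). Some rigorous results on
the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112,
3--20.

\bibitem[Bai et~al.(2015)]{BHPZ}
Bai, Z., Hu, J., Pan, G. and Zhou, W. (2015). Convergence of the empirical
spectral distribution function of Beta matrices. \emph{Bernoulli} 21,
1538--1574.

\bibitem[Bai et~al.(2009)]{BJYZ}
Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2009). Corrections to LRT on
large-dimensional covariance matrix by RMT. \emph{Ann. Statist.} 37,
3822--3840.

\bibitem[Bai and Silverstein(2004)]{BS}
Bai, Z. and Silverstein, J.~W. (2004). CLT for linear spectral statistics of
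large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32, 553--605.

\bibitem[Banerjee and Ma(2018)]{BM}
Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance
of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

\bibitem[Beck(2022)]{Beck}
Beck, D. (2022). On the fourth moment of a random determinant.
arXiv:2207.09311.

\bibitem[Billingsley(1999)]{Bil}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed.
Wiley.

\bibitem[Bordenave et~al.(2022)]{BCG}
Bordenave, C., Chafa\"{\i}, D. and Garc\'{\i}a-Zelada, D. (2022). Convergence
of the spectral radius of a random matrix through its characteristic
polynomial. \emph{Probab. Theory Related Fields} 182, 1163--1181.

\bibitem[Dembo(1989)]{Dembo}
Dembo, A. (1989). On random determinants. \emph{Quart. Appl. Math.} 47,
185--195.

\bibitem[D\"ornemann(2022)]{Dor}
D\"ornemann, N. (2022). Likelihood ratio tests under model misspecification in
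high dimensions. arXiv:2203.05423.

\bibitem[Hardy et~al.(1952)]{HLP}
Hardy, G.~H., Littlewood, J.~E. and P\'olya, G. (1952). \emph{Inequalities},
2nd ed. Cambridge University Press.

\bibitem[Jalowy and Marynych(2026)]{JM}
Jalowy, J. and Marynych, A. (2026). Zeros and exponential profiles of (random)
polynomials III: Fluctuations. arXiv:2611.36092.

\bibitem[Janson(1994)]{Janson94}
Janson, S. (1994). The numbers of spanning trees, Hamilton cycles and perfect
matchings in a random graph. \emph{Combin. Probab. Comput.} 3, 97--126.

\bibitem[Janson(1997)]{Janson97}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Jiang and Yang(2013)]{JY}
Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood
ratio tests for high-dimensional normal distributions. \emph{Ann. Statist.} 41,
2029--2074.

\bibitem[Wilks(1932)]{Wilks}
Wilks, S.~S. (1932). Certain generalizations in the analysis of variance.
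\emph{Biometrika} 24, 471--494.

\bibitem[Zhang et~al.(2017)]{ZHB}
Zhang, Q., Hu, J. and Bai, Z. (2017). Optimal modification of the LRT for the
equality of two high-dimensional covariance matrices. arXiv:1706.06774.

\bibitem[Zheng(2012)]{Zheng}
Zheng, S. (2012). Central limit theorems for linear spectral statistics of
large dimensional $F$-matrices. \emph{Ann. Inst. Henri Poincar\'e Probab.
Stat.} 48, 444--476.

\bibitem[Zheng et~al.(2015)]{ZBY}
Zheng, S., Bai, Z. and Yao, J. (2015). Substitution principle for CLT of linear
spectral statistics of high-dimensional sample covariance matrices with
applications to hypothesis testing. \emph{Ann. Statist.} 43, 546--591.

\end{thebibliography}
\end{document}
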